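# Prescribed convergence factors for fixed-shift quasi-Newton methods for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse iteration with a fixed shift converges at a rate that can be read off from the eigenvalues and the shift. We ask how much of this survives for residual inverse iteration and the quasi-Newton method QN2, applied to $M(\lambda)v=0$ with a fixed normalization vector. Both methods have the same $n-1$ multipliers at a simple eigenvalue, and the largest modulus is the convergence factor. Consider complex $n\times n$ matrix polynomials of degree $d$, with $n,d\ge2$ and $nd$ prescribed distinct eigenvalues. We prove that, for all but finitely many shifts, any $(d-1)n(n-1)$ of the multipliers can be given generic values, and that no larger collection can. In particular, arbitrary positive convergence factors can be prescribed at any $(d-1)n$ eigenvalues. For a fixed problem and shift we determine all multipliers obtainable by changing the normalization vector. For the loaded string problem, every eigenvalue can be reached locally with $n$-step quadratic convergence from any shift that is not an eigenvalue or the pole, using a normalization vector that depends on the eigenpair.

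## 1. Introduction

A matrix factorization is often the most expensive part of an eigenvalue computation, and many methods are designed to need only one. The prototype is inverse iteration with a fixed shift $\sigma$. Its convergence factor at a simple eigenvalue $\lambda_i$ is

$$\max_{j\ne i}\frac{|\sigma-\lambda_i|}{|\sigma-\lambda_j|}.\tag{1.1}$$

Hence at most one eigenvalue attracts the iterates, it is the one nearest the shift, and the normalization of the iterates plays no role.

We study the corresponding question for the nonlinear eigenvalue problem (NEP)

$$M(\lambda)v=0,\qquad c^Hv=1,\tag{1.2}$$

where $M$ is an analytic $n\times n$ matrix function and $n\ge2$. We write $b=c^H$, so that all formulas are analytic in the row vector $b$. We suppose that $M(\sigma)$ is invertible and put $T(\mu)=M(\sigma)^{-1}M(\mu)$.

Jarlebring, Koskela and Mele [8] consider two quasi-Newton methods for (1.2) that freeze the $(1,1)$-block of the Jacobian matrix at $M(\sigma)$ and update the $(1,2)$-block. With $bx_0=1$, the method QN2 reads

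$$\mu_{k+1}=\mu_k-\frac{bT(\mu_k)x_k}{bT'(\mu_k)x_k},\qquad x_{k+1}=x_k-\big(T(\mu_k)+(\mu_{k+1}-\mu_k)T'(\mu_k)\big)x_k .\tag{1.3}$$

The method QN3, which is Neumaier's residual inverse iteration [12], reads

$$bT(\mu_{k+1})x_k=0,\qquad x_{k+1}=x_k-T(\mu_{k+1})x_k .\tag{1.4}$$

The two methods have the same convergence factor [8, Corollary 3.3]. It is the largest modulus among $n-1$ numbers which we call *multipliers*. By analogy with (1.1), it is bounded in [8, Corollary 4.2] in terms of the clustering of the eigenvalues around $\sigma$. This suggests the following question.

*To what extent do the eigenvalues and the shift determine the convergence of QN2 and QN3?*

For matrix polynomials of degree $d\ge2$ we obtain an exact count. Our results are as follows.

- Fix $nd$ distinct eigenvalues and a shift outside a finite set. Among the $dn(n-1)$ multipliers, **any** $(d-1)n(n-1)$ can be given generic values by a complex matrix polynomial, and every larger collection satisfies a polynomial identity (Theorem 4.4).
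- Under the same assumptions, arbitrary positive convergence factors occur at any $(d-1)n$ eigenvalues. If $n\ge4$, any set of at most $(d-1)n-2$ eigenvalues, including the empty set, can be the exact set of attracting eigenvalues (Section 5).
- For a fixed NEP, shift and simple eigenvalue, we determine all multipliers obtainable by varying $b$. Under a controllability condition, one choice of $b$ makes them all zero. The condition always holds for the loaded string problem used in [8] (Section 3).
- For all $n,d\ge2$ there is a matrix polynomial all of whose $nd$ eigenvalues are attracting for a single pair $(\sigma,b)$ (Section 6).

Neumaier [12] proved local convergence of (1.4) when $\sigma$ is close to a simple eigenvalue. The closest earlier work is that of Jarlebring and Michiels [9], who derived the iteration matrix and studied its dependence on the vector in the scalar equation, and the analysis in [8]. Szyld and Xue [13] treated inexact solves. Effenberger and Kressner [3] obtained an expression and a bound for the convergence factor for Hermitian problems with a Rayleigh functional. Kressner et al. [11] recently proved linear convergence of an extension of (1.4) based on contour integrals. These works compute or bound the rate for a given problem. We are not aware of earlier results on which rates are compatible with a given spectrum.

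Inverse questions of this kind are well known for Krylov methods, in particular from the theorem of Greenbaum, Pták and Strakoš [6] on GMRES and its analogue for Ritz values [2]. Section 3 uses classical ideas from pole and zero assignment [7, 10]. Section 4 combines the irreducibility of a space of marked multipliers with a rank computation at a special point. This strategy is taken from complex dynamics, where Gorbovickis and Taflin [5] use it for multipliers of periodic orbits of polynomial maps.

## 2. Explicit form of the multipliers

Let $\lambda$ be a simple eigenvalue, that is, a simple zero of $p:=\det T$, and let $v$ be an eigenvector. Define

$$K=I-T(\lambda),\qquad q=T'(\lambda)v .\tag{2.1}$$

We call $b$ *admissible* at $\lambda$ if $bv\ne0$ and $bq\neq0$. We may then scale $v$ so that $bv=1$. Both (1.3) and (1.4) define analytic maps near $(v,\lambda)$ that preserve the hyperplane $bx=1$. In (1.4) we always take the root near $\lambda$.

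Let $h=x_k-v\in\ker b$. Linearizing either method gives, up to second-order terms,

$$\mu_{k+1}-\lambda=\frac{bKh}{bq},\qquad x_{k+1}-v=Ah,\qquad A:=\Big(I-\frac{qb}{bq}\Big)K\Big|_{\ker b}.\tag{2.2}$$

This agrees with [8, Theorem 3.2 and Corollary 3.3]. The *multipliers* at $\lambda$ are the $n-1$ zeros of $\chi(z)=\det(zI-A)$, and the *convergence factor* $\rho(\lambda)$ is their largest modulus. We say that $\lambda$ is *attracting* if $\rho(\lambda)<1$ and *unstable* if $\rho(\lambda)>1$.

The multipliers do not change when $b$ is scaled. They are also invariant under

$$(M,b)\mapsto(LMR,\;bR)\tag{2.3}$$

for constant invertible $L,R$, since this replaces $T$ by $R^{-1}TR$.

**Lemma 2.1 (Characteristic polynomial).** *If $\lambda$ is simple, then $\operatorname{adj}(I-K)q=p'(\lambda)v$. If moreover $b$ is admissible, then*

$$\chi(z)=\frac{b\operatorname{adj}(zI-K)q}{bq},\qquad \chi(1)=p'(\lambda)\frac{bv}{bq}.\tag{2.4}$$

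*Proof.* Differentiate $\operatorname{adj}(T)T=pI$ at $\lambda$ and apply the result to $v$. This gives the first claim.

The matrix $(I-qb/(bq))K$ has range in $\ker b$, so its characteristic polynomial is $z\chi(z)$. By the determinant formula for a rank-one update,

$$z\chi(z)=\det(zI-K)\Big(1+\frac{bK(zI-K)^{-1}q}{bq}\Big)=z\det(zI-K)\,\frac{b(zI-K)^{-1}q}{bq}.$$

This proves the first formula in (2.4). The second follows by setting $z=1$. ∎

## 3. The influence of the normalization vector

### 3.1. Assignment of multipliers

In this section $M$, $\sigma$ and a simple eigenvalue $\lambda$ are fixed. Let

$$\mathcal K=\operatorname{span}\{q,Kq,K^2q,\dots\},\qquad r=\dim\mathcal K .$$

Let $\psi$ be the characteristic polynomial of the map induced by $K$ on $\mathbb C^n/\mathcal K$, with $\psi=1$ if $r=n$. We call $\lambda$ *controllable* if $r=n$.

**Theorem 3.1 (Multipliers attainable by normalization).** *We have $\psi(1)\neq0$. As $b$ runs through the admissible vectors, $\chi$ runs through exactly the products $\psi\varphi$, where $\varphi$ is monic of degree $r-1$ and $\varphi(1)\ne0$.*

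*If $\lambda$ is controllable, then $b\mapsto b\operatorname{adj}(zI-K)q$ is a linear isomorphism onto the polynomials of degree at most $n-1$.*

*Proof.* Let $\omega$ be the characteristic polynomial of $K|_{\mathcal K}$, so that $\det(zI-K)=\psi(z)\omega(z)$. Write

$$\frac{\omega(z)-\omega(t)}{z-t}=\sum_{j=0}^{r-1}z^{r-1-j}\omega_j(t),$$

where $\omega_j$ is monic of degree $j$. Since $\omega(K)q=0$,

$$\operatorname{adj}(zI-K)q=\psi(z)\sum_{j=0}^{r-1}z^{r-1-j}\,\omega_j(K)q .\tag{3.1}$$

At $z=1$ the left side is $p'(\lambda)v\neq0$, so $\psi(1)\ne0$.

The vectors $\omega_j(K)q$ form a basis of $\mathcal K$. Hence $b$ times the sum in (3.1) is an arbitrary polynomial of degree at most $r-1$, and it determines $b$ if $r=n$. Its coefficient of $z^{r-1}$ is $bq$, and its value at $1$ is a nonzero multiple of $bv$. The claims follow from (2.4). ∎

**Corollary 3.2 (Best and worst normalization).** *The smallest convergence factor over admissible $b$ is the largest modulus of a zero of $\psi$. If $r\ge2$, the convergence factor is unbounded as $b$ varies.*

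*If $\lambda$ is controllable, there is an admissible $b$, unique up to scaling, with $\rho(\lambda)=0$. For this $b$ and starting values close to the eigenpair, the errors $\eta_k=\|x_k-v\|+|\mu_k-\lambda|$ of either method satisfy $\eta_{k+n}\le C\eta_k^2$.*

*Proof.* Take $\varphi=z^{r-1}$ for the minimum, and a polynomial $\varphi$ with a large zero for the unboundedness. If $\chi=z^{n-1}$, the derivative (2.2) is nilpotent on the $n$-dimensional space $\ker b\times\mathbb C$. The $n$-th iterate of the method therefore has zero derivative at the fixed point. ∎

**Remark 3.3 (Linear problems).** By (3.1) at $z=1$ we have $v\in\mathcal K$, and $Kv=v$. Hence $r=1$ precisely when $M'(\lambda)v$ is parallel to $M(\sigma)v$. This holds for all linear pencils, which explains why $b$ is absent from (1.1). In every other case some admissible $b$ makes $\lambda$ unstable, however close the shift is.

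### 3.2. Rank-one nonlinearities

A nonlinearity of rank one can be enough for controllability.

**Proposition 3.4 (Controllability).** *Let $M(\lambda)=C_0-\lambda C_1+s(\lambda)aw$, with a column $a$, a row $w$ and a scalar analytic function $s$. Suppose that for every $(\alpha,\beta)\ne(0,0)$, no left null vector $y\neq0$ of $\alpha C_0+\beta C_1$ has $ya=0$, and no right null vector $x\ne0$ has $wx=0$. Then a simple eigenvalue $\lambda$ is controllable whenever*

$$s'(\lambda)\ne\frac{s(\lambda)-s(\sigma)}{\lambda-\sigma}.\tag{3.2}$$

*Proof.* We use the eigenvector test of Hautus [7]. If $r<n$, there is a row $\tilde y\ne0$ with $\tilde yq=0$ and $\tilde yK=z\tilde y$, where $\psi(z)=0$. By Theorem 3.1, $\theta:=1-z\ne0$. The row $y=\tilde yM(\sigma)^{-1}$ satisfies

$$yM(\lambda)=\theta\,yM(\sigma),\qquad yM'(\lambda)v=0 .$$

Applying the first equation to $v$ gives $yM(\sigma)v=0$. Therefore

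$$0=y\Big(M'(\lambda)-\frac{M(\lambda)-M(\sigma)}{\lambda-\sigma}\Big)v=\Big(s'(\lambda)-\frac{s(\lambda)-s(\sigma)}{\lambda-\sigma}\Big)(ya)(wv).$$

We have $wv\ne0$, since otherwise $(C_0-\lambda C_1)v=0$ as well. Thus $ya=0$, and so

$$y\big((1-\theta)C_0-(\lambda-\theta\sigma)C_1\big)=0 .$$

The two coefficients do not both vanish, because $\lambda\ne\sigma$. This contradicts the hypothesis. ∎

**Corollary 3.5 (Loaded string).** *Consider the loaded string problem [1],*

$$M(\lambda)=C_0-\lambda C_1+\frac{\kappa\lambda}{\lambda-\tau}e_ne_n^T,\qquad\kappa,\tau>0,$$

*where $C_0$ and $C_1$ are positive multiples of $\operatorname{tridiag}(-1,2,-1)-e_ne_n^T$ and $\operatorname{tridiag}(1,4,1)-2e_ne_n^T$. Let $\sigma\ne\tau$ be any shift that is not an eigenvalue. Then every eigenvalue $\lambda\ne\tau$ is simple and controllable. In particular, it has convergence factor zero for a suitable $b$, which can be taken real if $\sigma$ is real.*

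*Proof.* For $(\alpha,\beta)\ne(0,0)$, the symmetric matrix $\alpha C_0+\beta C_1$ is either unreduced tridiagonal or diagonal and nonsingular. Hence none of its nonzero null vectors has last entry zero. It follows that no eigenvector of $M$ has last entry zero, so the eigenspaces are one-dimensional.

The imaginary part of $v^HM(\lambda)v=0$ shows that $\lambda$ is real. Since $M'(\lambda)$ is then negative definite, $\lambda$ is simple.

The two sides of (3.2) are $-\kappa\tau/(\lambda-\tau)^2$ and $-\kappa\tau/((\lambda-\tau)(\sigma-\tau))$, and these differ. Apply Proposition 3.4 and Corollary 3.2. If $\sigma$ is real, then $K$ and $q$ can be taken real, and hence so can $b$. ∎

## 4. Problems with prescribed eigenvalues

From now on $n,d\ge2$, and

$$N=nd,\qquad D=(d-1)n(n-1).$$

Let $\Lambda=\{\lambda_1,\dots,\lambda_N\}$ be a set of $N$ distinct complex numbers. Let $\mathcal P_\Lambda$ be the set of complex $n\times n$ matrix polynomials of degree $d$ whose determinant has exactly these zeros. All these eigenvalues are simple. Quantities associated with $\lambda_i$ carry the index $i$.

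### 4.1. Parametrization by eigenvectors

Let $\sigma\notin\Lambda$. By (2.3) we may assume that

$$M(\lambda)=I+\sum_{k=1}^d(\lambda-\sigma)^kM_k,$$

so that $T=M$. For $V=[v_1,\dots,v_N]\in\mathbb C^{n\times N}$, let $W$ be the $N\times N$ matrix whose $i$-th column stacks the vectors $(\lambda_i-\sigma)v_i,\dots,(\lambda_i-\sigma)^dv_i$. The equations $M(\lambda_i)v_i=0$ read

$$[M_1,\dots,M_d]\,W=-V .$$

If $W$ is invertible, they determine $M\in\mathcal P_\Lambda$ as a rational function of $V$.

Conversely, $W$ is invertible for the eigenvectors of any such $M$. Indeed, up to scaling and reversal of the blocks, its columns are eigenvectors of the block companion matrix of the monic polynomial $t^dM(\sigma+1/t)$. They belong to the distinct eigenvalues $1/(\lambda_i-\sigma)$.

Let $Y$ be the set of pairs $(V,b)$ such that $W$ is invertible, $b$ is admissible at every eigenvalue, and every $\chi_i$ has distinct zeros. It is Zariski open in $\mathbb C^{n\times N}\times\mathbb C^{1\times n}$. We mark the multipliers by setting

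$$\widehat Y=\Big\{\big(V,b,(z_{ij})\big):\ (V,b)\in Y,\ \ \chi_i(z)=\prod_{j=1}^{n-1}(z-z_{ij})\text{ for all }i\Big\}.$$

This algebraic variety is an unramified covering of $Y$. The group $(S_{n-1})^N$ acts on it by reordering the multipliers at each eigenvalue.

### 4.2. Perturbation of diagonal problems

Partition $\{1,\dots,N\}$ into groups $G_1,\dots,G_n$ of size $d$, and put

$$\pi_j(\lambda)=\prod_{i\in G_j}(\lambda-\lambda_i),\qquad p_j=\frac{\pi_j}{\pi_j(\sigma)},\qquad M_*=\operatorname{diag}(p_1,\dots,p_n).$$

For $i\in G_j$ we have $v_i=e_j$ and $q_i=p_j'(\lambda_i)e_j$. Therefore

$$b\operatorname{adj}(zI-K_i)q_i=b_j\,p_j'(\lambda_i)\prod_{l\ne j}\big(z-1+p_l(\lambda_i)\big).\tag{4.1}$$

We impose two conditions on the shift, for every such partition.

**(C1)** If $j,l,l'$ are distinct and $i\in G_j$, then $\pi_l(\lambda_i)\pi_{l'}(\sigma)\neq\pi_{l'}(\lambda_i)\pi_l(\sigma)$.

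**(C2)** If $j\ne l$ and $i_0\in G_j$, then the linear map

$$u\mapsto\Big(\big[\pi_l(\sigma)\,\pi_j'E+\pi_j(\sigma)\,(\pi_lE'-\pi_l'E)\big](\lambda_i)\Big)_{i\in G_j\setminus\{i_0\}},\qquad E(\lambda)=(\lambda-\sigma)u(\lambda),\tag{4.2}$$

from the polynomials of degree at most $d-2$ to $\mathbb C^{d-1}$ is invertible.

Let $\Sigma$ consist of $\Lambda$ and of all shifts for which one of these conditions fails.

**Lemma 4.1 (Exceptional shifts).** *The set $\Sigma$ is finite.*

*Proof.* Each instance of (C1) excludes the zeros of a polynomial in $\sigma$. This polynomial is nonzero, since $\pi_l$ and $\pi_{l'}$ are linearly independent and do not vanish at $\lambda_i$.

The determinant of (4.2) is also a polynomial in $\sigma$. At $\sigma=\lambda_{i_0}$ we have $\pi_j(\sigma)=0$, and the $i$-th component of (4.2) becomes

$$\pi_l(\lambda_{i_0})\,\pi_j'(\lambda_i)\,(\lambda_i-\lambda_{i_0})\,u(\lambda_i).$$

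This map is invertible by polynomial interpolation. Hence the determinant is not identically zero. ∎

Assume for the rest of this section that $\sigma\notin\Sigma$. By (4.1) and (C1), $M_*$ and $b=(1,\dots,1)$ define a point of $Y$. In particular, $Y$ is nonempty.

**Lemma 4.2 (Independent differentials).** *Let $S\subset\{1,\dots,N\}$ have $(d-1)n$ elements. At some point of $\widehat Y$, the $D$ differentials $dz_{ij}$ with $i\in S$ are linearly independent.*

*Proof.* Choose the partition so that each group contains exactly one index outside $S$, and take $b=(1,\dots,1)$. For $i\in G_j$, label the multipliers of $M_*$ as $z_{i,l}=1-p_l(\lambda_i)$, $l\ne j$.

Fix an ordered pair $j\ne l$ and a polynomial $E$ as in (4.2). Consider

$$M_\varepsilon=M_*+\varepsilon E\,e_le_j^T .$$

This polynomial is triangular, belongs to $\mathcal P_\Lambda$, and satisfies $M_\varepsilon(\sigma)=I$.

If $i\notin G_j$, then $v_i$ is unchanged and $q_i$ is parallel to $v_i$. Hence $\chi_i=\det(zI-K_i)/(z-1)$, which does not depend on $\varepsilon$.

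Now let $i\in G_j$, and evaluate all polynomials at $\lambda_i$. Then

$$v_i=e_j-\varepsilon\frac{E}{p_l}e_l,\qquad q_i=p_j'e_j+\varepsilon\Big(E'-\frac{p_l'E}{p_l}\Big)e_l .$$

The span of $e_j,e_l$ is invariant under $K_i$ and contains $q_i$. With $\theta=1-z$, the numerator in (2.4) equals

$$\Big[(p_l-\theta-\varepsilon E)\,p_j'-\varepsilon\theta\Big(E'-\frac{p_l'E}{p_l}\Big)\Big]\prod_{l'\ne j,l}(p_{l'}-\theta).$$

Thus only $z_{i,l}$ moves, and

$$\frac{dz_{i,l}}{d\varepsilon}\Big|_{\varepsilon=0}=E+\frac{p_lE'-p_l'E}{p_j'} .$$

After multiplication by the nonzero number $\pi_l(\sigma)\pi_j'(\lambda_i)$, this is the $i$-th component of (4.2).

Let the pair $(j,l)$ vary, and let $u$ run through a basis. The resulting $D\times D$ matrix of directional derivatives of the multipliers with $i\in S$ is block diagonal, with one block for each ordered pair. Every block is invertible by (C2). ∎

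### 4.3. Irreducibility

To prescribe only some of the multipliers at an eigenvalue, we must know that they can be interchanged without affecting those at other eigenvalues.

**Lemma 4.3 (Monodromy).** *For $V$ in a nonempty Zariski open set, all eigenvalues are controllable. Moreover, $\widehat Y$ is irreducible.*

*Proof.* Controllability of $\lambda_i$ is a Zariski open condition on $V$. To see that it can hold, let $i\in G_j$ and take

$$M(\lambda)=M_*(\lambda)+(\lambda-\sigma)(\lambda-\lambda_i)\sum_{l\ne j}e_le_j^T .$$

This belongs to $\mathcal P_\Lambda$ because $d\ge2$. The matrix $K_i$ is diagonal, with distinct entries by (C1), and no entry of $q_i$ is zero. Hence $\lambda_i$ is controllable. Intersecting these open sets over $i$ proves the first claim.

If $n=2$, then $\widehat Y=Y$ is irreducible. Let $n\ge3$. Put $\tilde\chi_i(z)=b\operatorname{adj}(zI-K_i)q_i$, and let $\Delta_i(b)$ be its discriminant as a polynomial of formal degree $n-1$. This is a form of degree $2n-4$ in $b$.

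Given $i\ne i'$, choose a partition with $i\in G_j$, $i'\in G_{j'}$ and $j\ne j'$. For $M_*$, formula (4.1) and (C1) show that $\Delta_i$ and $\Delta_{i'}$ are nonzero multiples of $b_j^{2n-4}$ and $b_{j'}^{2n-4}$. They are therefore linearly independent, which is a Zariski open condition on $V$. We can thus fix one $V$ for which all eigenvalues are controllable and no two of the $\Delta_i$ are proportional.

The set $Y_V=\{b:(V,b)\in Y\}$ is the complement of the hypersurfaces $\Delta_i=0$ and of the hyperplanes $bv_i=0$ and $bq_i=0$. By Theorem 3.1, for each $i$ the coefficients of $\tilde\chi_i$ are linear coordinates for $b$. This has two consequences.

First, loops in $Y_V$ induce every permutation of the zeros of $\tilde\chi_i$. Indeed, the space of leading coefficients and ordered zeros stays connected when a proper algebraic subset is removed.

Second, $\Delta_i$ is the discriminant of the general polynomial of degree $n-1$, and so it is irreducible [4, Chapter 12]. Its degree is at least two, and it is not proportional to any other $\Delta_{i'}$. Hence there is a point of $\{\Delta_i=0\}$ that lies on none of the other removed hypersurfaces and hyperplanes, and at which $\tilde\chi_i$ has one double zero and otherwise simple zeros.

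Starting from this point, add $\varepsilon e^{\mathrm it}$, $0\le t\le2\pi$, to the constant coefficient of $\tilde\chi_i$. For small $\varepsilon>0$ this is a loop in $Y_V$. It exchanges two multipliers at $\lambda_i$ and returns every other multiplier, at every eigenvalue, to its starting value.

Conjugating this loop by the loops found first gives all transpositions at $\lambda_i$, each acting trivially at the other eigenvalues. The monodromy group is therefore all of $(S_{n-1})^N$. Since $Y$ is connected, so is $\widehat Y$. A smooth connected variety is irreducible. ∎

### 4.4. The number of free multipliers

Fix $b\ne0$ and integers $0\le m_i\le n-1$, and let $m=m_1+\dots+m_N$. We call $\zeta=(\zeta_{ij})_{j\le m_i}\in\mathbb C^m$ *attainable* if there is an $M\in\mathcal P_\Lambda$ such that, for every $i$, the vector $b$ is admissible at $\lambda_i$ and

$$\prod_{j=1}^{m_i}(z-\zeta_{ij})\quad\text{divides}\quad\chi_i(z).$$

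**Theorem 4.4 (Free multipliers).** *Let $n,d\ge2$, let $\Lambda$ be any set of $nd$ distinct complex numbers, and let $\sigma$ lie outside the finite set $\Sigma$. For every $b\neq0$ and every choice of the $m_i$, the following hold.*

*(a) If $m\le(d-1)n(n-1)$, there is a nonzero polynomial $F$ such that every $\zeta$ with $F(\zeta)\ne0$ is attainable.*

*(b) If $m>(d-1)n(n-1)$, there is a nonzero polynomial $F$ that vanishes at every attainable $\zeta$.*

*Proof.* By Lemma 4.3, the $z_{ij}$ are elements of the function field of $\widehat Y$. We show that a subset of them is algebraically independent over $\mathbb C$ exactly when it has at most $D$ elements.

*Sets with more than $D$ elements are dependent.* On a dense open subset of $Y$, the vectors $v_1,\dots,v_n$ are linearly independent. Scale every $v_i$ so that $bv_i=1$. Then use a similarity transformation in (2.3) to make $v_i=e_i$ for $i\le n$, which forces $b=(1,\dots,1)$. The coefficients of all the $\chi_i$ are now rational functions of $N-n$ vectors, each confined to an affine hyperplane. So the $z_{ij}$ are algebraic over a field generated by $(N-n)(n-1)=D$ elements.

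*Dependent sets have more than $D$ elements.* By Lemma 4.2, the $D$ multipliers at any $(d-1)n$ eigenvalues are algebraically independent. Let $J$ be a minimal dependent set of multipliers, and let $I$ be the set of eigenvalue indices occurring in it. Then $|I|>(d-1)n$, and $\mathbb C(J)$ has transcendence degree $|J|-1$.

Suppose that $z_{ij}\in J$ and $z_{ij'}\notin J$. The transposition of these two labels is an automorphism of $\widehat Y$. Hence

$$(J\setminus\{z_{ij}\})\cup\{z_{ij'}\}$$

is also a minimal dependent set, and $z_{ij'}$ is algebraic over $\mathbb C(J)$.

It follows that *all* multipliers at the eigenvalues indexed by $I$ are algebraic over $\mathbb C(J)$. They include $D$ independent ones, so $|J|-1\ge D$.

We now prove (a). The map $\widehat Y\to\mathbb C^m$ given by $(z_{ij})_{j\le m_i}$ is dominant. By Chevalley's theorem, its image contains the complement of a hypersurface. A point of the image is realized by some $M\in\mathcal P_\Lambda$ and some nonzero normalization vector. The transformation (2.3) turns that vector into the given $b$.

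For (b), let $F\neq0$ be a polynomial relation among these $m$ functions on $\widehat Y$. Let $\zeta$ be attainable, and let $(V,b)$ be the corresponding pair. It is a limit of points of $Y$. By continuity of the zeros of monic polynomials, the multipliers at those points can be ordered so that $z_{ij}\to\zeta_{ij}$. Hence $F(\zeta)=0$. ∎

## 5. Interpretation in terms of convergence factors

Theorem 4.4 concerns generic complex multipliers. For their moduli, the genericity can be removed.

**Corollary 5.1 (Any positive convergence factors are possible).** *Under the assumptions of Theorem 4.4, let $S$ be any set of at most $(d-1)n$ indices, and let $\rho_i>0$ for $i\in S$. Then there is an $M\in\mathcal P_\Lambda$ for which QN2 and QN3 have convergence factor $\rho(\lambda_i)=\rho_i$ for all $i\in S$.*

*Proof.* Take $m_i=n-1$ for $i\in S$ and $m_i=0$ otherwise. A nonzero polynomial cannot vanish on the whole product of circles $|\zeta_{ij}|=\rho_i$. So this product contains an attainable point. ∎

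The possibility of prescribing a single multiplier at an eigenvalue lets us control the remaining eigenvalues as well.

**Corollary 5.2 (Prescribed attracting set).** *Under the assumptions of Theorem 4.4, let $n\ge4$ and $|S|\le(d-1)n-2$. Let $0<\rho_i<1$ for $i\in S$, and let $\gamma>1$. Then there is an $M\in\mathcal P_\Lambda$ with*

$$\rho(\lambda_i)=\rho_i\quad(i\in S),\qquad\rho(\lambda_i)\ge\gamma\quad(i\notin S).$$

*Proof.* Take $m_i=n-1$ for $i\in S$ and $m_i=1$ otherwise. Then

$$m=|S|(n-2)+nd\le D-n+4\le D .$$

Argue as before, with circles of radius $\gamma$ for $i\notin S$. ∎

For example, take any $2n$ distinct numbers with $n\ge4$, and a shift outside $\Sigma$. There is a quadratic problem with these eigenvalues for which the $n-2$ eigenvalues *farthest* from the shift attract as strongly as we like, while all the others are unstable. There is another for which every eigenvalue is unstable.

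This is consistent with the upper bound in [8, Corollary 4.2], which contains factors depending on $M$ and $c$. The corollaries show that such factors cannot be dropped.

**Remark 5.3 (Random normalization).** Choosing $b$ at random does not remove the phenomenon. Let $(M,b_0)$ be given by Corollary 5.2. Choose $x$ with $b_0x=1$, and put $R_\varepsilon=(xb_0+\varepsilon I)^{-1}$ for $\varepsilon>0$. By (2.3), the pair $(MR_\varepsilon,b)$ has the same multipliers as $(M,(bx)b_0+\varepsilon b)$. If $bx\ne0$, these converge to the multipliers of $(M,b_0)$ as $\varepsilon\to0$. So if $b$ has a probability density, the attracting set of $MR_\varepsilon\in\mathcal P_\Lambda$ is exactly $S$ with probability tending to one.

Theorem 4.4(b) shows that the number $(d-1)n$ is optimal for prescribing all multipliers. For $n=2$ it is also optimal for prescribing convergence factors.

**Proposition 5.4 (Sharpness for $n=2$).** *Let $n=2$, $d\ge2$, and let $\Lambda$ be as above. For all but finitely many $\sigma$ there is a $\delta>0$ with the following property. For every $M\in\mathcal P_\Lambda$ and every $b$, at most $2d-2$ eigenvalues at which $b$ is admissible have convergence factor below $\delta$.*

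*Proof.* Normalize so that $M(\sigma)=I$ and $b=e_1^T$. The first row $(f,g)$ of $M$ then has $f(\sigma)=1$ and $g(\sigma)=0$. If $g\equiv0$, every eigenvalue at which $b$ is admissible is a zero of $f$, and there are at most $d\le2d-2$ of them.

Otherwise $f$ and $g$ span a plane $U$ in the space of polynomials of degree at most $d$. Let $b$ be admissible at $\lambda_i$, let $z_i$ be the multiplier, and write $v_i=(1,y)^T$. At $\lambda_i$ we have $f=-gy$ and $bq_i=f'+g'y$, so that $g\,bq_i=f'g-fg'$. With $\pi(\lambda)=\prod_i(\lambda-\lambda_i)$, formula (2.4) gives

$$(1-z_i)\,\pi(\sigma)\,(f'g-fg')(\lambda_i)=\pi'(\lambda_i)\big(f(\sigma)g(\lambda_i)-g(\sigma)f(\lambda_i)\big).\tag{5.1}$$

Both sides are alternating and bilinear in $(f,g)$. Hence (5.1) is a condition on $U$, independent of the basis.

Fix a set $S$ of $2d-1$ indices. Consider the shifts for which some plane satisfies (5.1) with $z_i=0$ for all $i\in S$. Since the Grassmannian is projective, they form a Zariski closed subset of $\mathbb C$.

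Suppose this subset were all of $\mathbb C$. Choose orthonormal bases of the corresponding planes, divide (5.1) by $\pi(\sigma)$, and let $\sigma\to\infty$ along a sequence for which the bases converge. The right side is $O(|\sigma|^{-d})$. We obtain linearly independent $f,g$ such that $f'g-fg'$ has $2d-1$ zeros. This is impossible, since that polynomial is nonzero and has degree at most $2d-2$.

The subset is therefore finite. For any other shift, compactness of the Grassmannian excludes solutions of (5.1) with $\max_{i\in S}|z_i|$ sufficiently small. There are only finitely many sets $S$, which completes the proof. ∎

## 6. Examples

### 6.1. A symmetric quadratic problem

Let $\sigma=0$, $b=e_1^T$ and

$$M(\lambda)=\begin{bmatrix}4+7\lambda^2&\sqrt{88}\,\lambda\\ \sqrt{88}\,\lambda&7+\lambda^2\end{bmatrix}.$$

Then $p(\lambda)=(\lambda^2-1)(\lambda^2-4)/4$. With $bv=1$ we find $bq=(7\lambda-4/\lambda)/4$. By (2.4), the multiplier is

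$$z=1-\frac{4\lambda^3-10\lambda}{7\lambda-4/\lambda}.$$

It equals $3$ at $\lambda=\pm1$ and $0$ at $\lambda=\pm2$. Both eigenvalues nearest the shift are unstable, and both distant ones attract superlinearly.

### 6.2. A problem with only attracting eigenvalues

If the spectrum is not prescribed, a single pair $(\sigma,b)$ can serve all eigenvalues.

**Theorem 6.1 (All eigenvalues attracting).** *For all $n,d\ge2$ there are a real $n\times n$ matrix polynomial of degree $d$ with $nd$ distinct eigenvalues, a shift and a vector $b$ for which every eigenvalue is attracting.*

*Proof.* Let $g(\lambda)=\lambda^d-\lambda$. By repeated division, write

$$\lambda^N=\sum_{j=1}^nr_j(\lambda)\,g(\lambda)^{j-1},\qquad\deg r_j\le d .$$

Then $r_1(0)=0$ and $r_1(1)=1$. Define

$$M_\varepsilon(\lambda)=\begin{bmatrix}g&-1&&\\&\ddots&\ddots&\\&&g&-1\\ r_1+\varepsilon&r_2&\cdots&r_n\end{bmatrix},\qquad\sigma=1,\qquad b=e_2^T,$$

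where $\varepsilon>0$ is small. We have $\det M_\varepsilon=\lambda^N+\varepsilon$, and the eigenvectors are $v=(1,g,\dots,g^{n-1})^T$.

The first row of $M_\varepsilon(1)$ is $-b$. Hence $bq=-g'(\lambda)$ and $bv=g(\lambda)$, so $b$ is admissible for small $\varepsilon$. At each eigenvalue, (2.4) gives

$$\chi(1)=-\frac{N\lambda^{N-1}}{1+\varepsilon}\,\frac{g(\lambda)}{g'(\lambda)}=N\varepsilon\,(1+o(1)),\qquad\varepsilon\to0 .\tag{6.1}$$

By (2.4), $\chi$ is also the monic multiple of

$$\det\begin{bmatrix}M_\varepsilon(\lambda)-(1-z)M_\varepsilon(1)&M_\varepsilon'(\lambda)v\\ b&0\end{bmatrix}.$$

We evaluate this determinant at $\lambda=\varepsilon=0$. For $j<n$, the $j$-th row of the upper left block is $-ze_{j+1}^T$. The first column of that block is $(z-1)e_n$, and $M_0'(0)v=-e_1+r_1'(0)e_n$. Expanding along the last row and then the first column gives $\pm z^{n-2}(z-1)$.

Thus, at every eigenvalue, $n-2$ multipliers tend to $0$ as $\varepsilon\to0$. By (6.1), the remaining one is $1-N\varepsilon(1+o(1))$. All of them lie in the open unit disk when $\varepsilon$ is small. ∎

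## 7. Conclusions

For a linear problem, the eigenvalues and the shift determine all multipliers of QN2 and residual inverse iteration. For matrix polynomials of degree $d\ge2$ with distinct eigenvalues and a non-exceptional shift, a fraction $(d-1)/d$ of the multipliers is free, and it does not matter which ones are selected. Eigenvalue locations alone therefore cannot predict which eigenvalues one factorization will find, or how fast. The normalization vector, which does not affect the linear rate, gives full control of the multipliers at a controllable eigenvalue, apart from the excluded value $1$.

Our results are local. The optimal vector in Corollary 3.2 depends on the unknown eigenpair, so it describes what normalization can achieve rather than an algorithm. The polynomials in Theorem 4.4 are complex and unstructured, and the theorem does not cover variants in which the vector in the scalar equation is updated, such as the Hermitian variant in [3]. We do not know whether Proposition 5.4 extends to $n\ge3$, or whether the exceptional shifts can be reduced to $\Lambda$ itself.
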